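# All Implicit Biases of Gradient Descent on Separable Multiclass Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On separable data, the direction selected by gradient descent depends on the loss. Existing results identify it for particular families of tails, and in the multiclass case for exponential tails. We determine it for every convex, strictly decreasing, permutation equivariant and relative margin-based (PERM) loss. Gradient descent converges in direction on all separable datasets if and only if the loss has a scaling limit at infinity. That limit is always described by a margin function $M$ and an exponent $p\in[0,\infty]$, and the selected direction maximizes the power mean of order $-p$ of the $M$-margins. Every pair $(M,p)$ occurs, and different pairs give different biases. The classification is new even for two classes, and it gives a necessary and sufficient condition for convergence to the hard-margin SVM. It allows minibatches, momentum and, for Lipschitz losses, any constant step size. For tame, continuous $M$, the same margin problems govern the late phase of training in deep homogeneous networks.

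## 1 Introduction

When many classifiers fit the training data, the optimizer decides which one is returned. The best understood instance of this *implicit bias* is linear classification on separable data. For binary losses with an exponential tail, Soudry et al. (2018) proved that gradient descent converges in direction to the hard-margin SVM. Ravi, Scott, Soudry and Wang (2024) formulated an exponential tail property for multiclass PERM losses and proved the corresponding theorem under an additional condition on the dataset.

These are sufficient conditions for one particular bias. Other tails lead to other directions, and some lead to no limit at all (Ji et al., 2020). Ravi et al. ask whether the effect of the tail can be characterized in the multiclass setting. We answer this in full for their class of convex losses. We determine which losses have an implicit bias, which biases can occur, and which loss produces which bias.

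### 1.1 Contributions

**A classification of implicit biases (Theorem 3.2).** Directional convergence on all separable datasets is equivalent to a *regular tail* (Definition 2.2). Without one, convergence fails on an open set of datasets. The possible biases are in bijection with the pairs $(M,p)$. Here $M$ combines the $K-1$ relative margins of one example, and $p$ determines how examples are combined.

**The exact condition for the hard-margin SVM (Corollary 3.3).** A single ratio test on the loss is necessary and sufficient.

**Gradient descent follows the regularization path (Theorem 3.4).** For every smooth convex function without a minimizer, gradient descent converges in direction exactly when the regularization path does, and the limits agree. This also covers non-separable multiclass data.

**Deep homogeneous networks (Theorem 3.5).** Late-phase gradient descent approaches the KKT directions of the $(M,p)$-margin problem. ReLU networks with polynomially tailed losses are included.

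### 1.2 Related Work

The closest work is Ji, Dudík, Schapire and Telgarsky (2020). For binary linear classification and small steps, they show that gradient descent and the regularization path have the same limit direction if either has one. For general convex functions they prove one implication, from gradient descent to the path. They also establish convergence for exponential and polynomial tails, and construct one loss for which it fails. K. A. Wang et al. (2022) identify the binary limit for the tail $z^{-p}$. For $p=1$ it is distance-weighted discrimination (Marron et al., 2007). Nacson et al. (2019a) obtain the hard-margin limit for a family of super-polynomial binary tails. Rosset, Zhu and Hastie (2003) show that a ratio condition of the kind in Corollary 3.3 suffices for *regularized* solutions to maximize the margin, with two or more classes. None of these works gives a necessary condition on the loss or determines the set of possible biases.

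For exponential tails, the binary theory has been extended to minibatches (Nacson et al., 2019b), momentum (B. Wang et al., 2022) and large steps (Wu et al., 2023). Recent multiclass results vary the optimizer and keep an exponential tail (Fan et al., 2025; Li et al., 2026). Bao et al. (2025) study large steps for other losses and leave their implicit bias open.

For homogeneous networks with exponential-type losses, Lyu and Li (2020) prove that limit directions are KKT points, and Ji and Telgarsky (2020) prove directional convergence of gradient flow. Schechtman and Schreuder (2025) treat nonsmooth discrete dynamics on the event that the normalized margin stays positive. Our proof of Theorem 3.5 uses their view of the normalized iterates as a discretized differential inclusion.

Two classical ideas also enter. Lemma 4.5 follows the convergence-of-types argument of extreme value theory (de Haan and Ferreira, 2006). Lemma 4.4 uses the fact that a proximal map determines a convex function up to a constant (Moreau, 1965).

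### 1.3 Notations

There are $K\ge2$ classes, and $k=K-1$. Norms are Euclidean unless marked, and $\succeq,\succ$ are entrywise. We write $\mathbf 1$ for an all-ones vector, $\mathbf e_j$ for a basis vector, $\operatorname{avg}(\mathbf u)$ for the mean of the entries of $\mathbf u$, and $x_+=\max\{x,0\}$. The set where $f$ is finite is $\operatorname{dom}f$, and "lsc" means lower semicontinuous. Datasets with a fixed size and fixed labels carry the topology of their feature matrices.

## 2 Multiclass Loss Functions

### 2.1 PERM losses

For scores $\mathbf v\in\mathbb R^K$ and a label $y$, let $\mathbf D_y\mathbf v=(v_y-v_j)_{j\ne y}\in\mathbb R^k$ be the vector of relative margins. The PERM losses are exactly the losses $\psi(\mathbf D_y\mathbf v)$ with a symmetric *template* $\psi:\mathbb R^k\to\mathbb R$ (Y. Wang and Scott, 2024). For $K=2$ they are the usual margin losses.

### 2.2 Regularity assumptions on loss functions

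The following is in force throughout.

**Assumption 2.1.** The template is symmetric, convex, differentiable and bounded below, and $\nabla\psi\prec\mathbf 0$.

We subtract a constant so that $\inf\psi=0$, and put $\ell(s)=\psi(s\mathbf 1)$. Averaging over permutations gives $\psi(\mathbf u)\ge\ell(\operatorname{avg}(\mathbf u))$. Hence $\ell$ decreases strictly to $0$.

### 2.3 Regular tails

**Definition 2.2 (Regular tail).** For $s>0$ let
$$\psi_s(\mathbf u)=\frac{\psi(s\mathbf u)-\ell(s)}{s\,|\ell'(s)|}.$$
The template has a *regular tail* if $\lim_{s\to\infty}\psi_s(\mathbf u)$ exists in $(-\infty,\infty]$ for almost every $\mathbf u$.

This definition does not prescribe the limit. We will show that it must have the following form.

**Definition 2.3 (Type).** A *margin function* is a symmetric, nondecreasing, positively $1$-homogeneous function $M:\mathbb R^k\to[0,\infty)$ such that $M(\mathbf 1)=1$ and $\{M\ge1\}$ is closed and convex. For $x\ge0$ let
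$$\varphi_0(x)=-\log x,\qquad \varphi_p(x)=\frac{x^{-p}-1}{p}\quad(0<p<\infty),\qquad \varphi_\infty(x)=\begin{cases}0,&x\ge1,\\ \infty,&x<1,\end{cases}$$
with $\varphi_p(0)=\infty$. The template has *type* $(M,p)$ if $\psi_s\to\varphi_p\circ M$ almost everywhere.

The following examples are verified in Appendix D.

| Loss | $M(\mathbf u)$ | $p$ |
|---|---|---|
| Exponential tail (cross-entropy, exponential, PairLogLoss) | $(\min_ju_j)_+$ | $\infty$ |
| $\sum_j\theta(u_j)$ with $\theta(x)\sim x^{-q}$, $q>0$ | $(\frac1k\sum_ju_j^{-q})^{-1/q}$ if $\mathbf u\succ\mathbf 0$, else $0$ | $q$ |
| SAMME loss $\exp(-\operatorname{avg}(\mathbf u)/K)$ (Zhu et al., 2009) | $\operatorname{avg}(\mathbf u)_+$ | $\infty$ |
| Binary loss equal to $1/\log u$ for large $u$ | $u_+$ | $0$ |

**Remark 2.4.** If $\psi$ is definable in an o-minimal structure, then $s\mapsto\psi_s(\mathbf u)$ is eventually monotone (van den Dries, 1998), so the tail is regular. This covers every template given by a finite formula in arithmetic operations, powers, $\exp$, $\log$ and $\max$.

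## 3 Main Result

Let $(\mathbf x_i,y_i)_{i=1}^N$ be a dataset in $\mathbb R^d\times[K]$. For $\mathbf W\in\mathbb R^{d\times K}$ with vectorization $\mathbf w$, put
$$\mathbf u_i(\mathbf w)=\mathbf D_{y_i}\mathbf W^\top\mathbf x_i,\qquad \mathbf U(\mathbf w)=(\mathbf u_i(\mathbf w))_{i=1}^N,\qquad \mathcal R_i=\psi\circ\mathbf u_i,\qquad\mathcal R=\sum_i\mathcal R_i.$$
The dataset is *separable* if $\mathbf U(\mathbf w_\star)\succeq\mathbf 1$ for some $\mathbf w_\star$.

**Definition 3.1 (Gradient method).** Fix any $\mathbf w(-1)=\mathbf w(0)$ and $m\in[0,1)$, and iterate
$$\mathbf w(t+1)=\mathbf w(t)-\eta_t\mathbf g(t)+m(\mathbf w(t)-\mathbf w(t-1)),\qquad \mathbf g(t)=\sum_i\xi_i(t)\nabla\mathcal R_i(\mathbf w(t)).$$
The step size $\eta_t>0$ is determined by the past. The weights $\xi_i(t)\ge0$ have conditional mean $1$ given the past. We require that, almost surely, $\eta_t\|\mathbf g(t)\|$ is bounded by a deterministic constant and $\sum_t\eta_t(1+\|\mathbf g(t)\|)=\infty$.

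Plain gradient descent qualifies if $\mathcal R$ is $\beta$-smooth and $\eta<2/\beta$. If $\psi$ is Lipschitz, as cross-entropy is, then gradient descent and minibatch SGD qualify at *every* constant step size. Normalized gradient descent qualifies for every template.

For $\mathbf U=(\mathbf u_1,\dots,\mathbf u_N)$ define
$$\Gamma_{M,p}(\mathbf U)=\Big(\frac1N\sum_iM(\mathbf u_i)^{-p}\Big)^{-1/p}.$$
This is read as the geometric mean for $p=0$, as the minimum for $p=\infty$, and as $0$ if some $M(\mathbf u_i)=0$. In all cases,
$$\sum_i\varphi_p(M(\mathbf u_i))=N\varphi_p(\Gamma_{M,p}(\mathbf U)).\tag{1}$$
The *$(M,p)$-SVM* is the unique solution of the convex problem
$$\hat{\mathbf w}_{M,p}=\operatorname*{argmin}_{\mathbf w}\tfrac12\|\mathbf w\|^2\quad\text{s.t.}\quad\Gamma_{M,p}(\mathbf U(\mathbf w))\ge1.\tag{2}$$
The hard-margin multiclass SVM is the case $M=(\min)_+$, $p=\infty$.

**Theorem 3.2 (Classification).** *Let $\psi$ satisfy Assumption 2.1.*

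1. *If $\psi$ has a regular tail, then it has a unique type $(M,p)$. On every separable dataset, every gradient method satisfies*
$$\lim_{t\to\infty}\frac{\mathbf w(t)}{\|\mathbf w(t)\|}=\frac{\hat{\mathbf w}_{M,p}}{\|\hat{\mathbf w}_{M,p}\|}\qquad\text{almost surely.}$$
2. *Otherwise there is a nonempty open set of separable datasets, with $d=K$, on which every gradient method almost surely fails to converge in direction.*
3. *Every pair $(M,p)$ is the type of a Lipschitz, $\beta$-smooth template satisfying Assumption 2.1. Any two different pairs give different directions on a nonempty open set of separable datasets.*

For $K=2$ the only margin function is $u_+$. The binary biases therefore form a one-parameter family, running from the geometric mean of the margins to their minimum. For $K\ge3$ the family is infinite-dimensional, and it includes behavior that cannot occur with two classes. With the SAMME loss, for instance, the limit can misclassify a point of a separable training set (Appendix D.3).

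**Corollary 3.3 (Hard margin).** *Gradient methods converge in direction to the hard-margin SVM on every separable dataset if and only if*
$$\lim_{s\to\infty}\frac{\psi(\lambda s,\lambda s,\dots,\lambda s)}{\psi(s,\Lambda s,\dots,\Lambda s)}=0\qquad\text{for all }\lambda>1,\ \Lambda\ge1.\tag{3}$$

The proof of Theorem 3.2 passes through the regularization path. Let $\mathcal R$ be any finite convex function without a minimizer, and put $\mathbf z(B)=\operatorname{argmin}_{\|\mathbf w\|\le B}\mathcal R(\mathbf w)$. The minimizers over the ball form a convex subset of its boundary, so $\mathbf z(B)$ is unique and has norm $B$.

**Theorem 3.4 (Regularization path).** *Consider either*

- *(a) gradient descent with step size $0<\eta<2/\beta$ on any convex $\beta$-smooth $\mathcal R:\mathbb R^n\to\mathbb R$ without a minimizer, or*
- *(b) a gradient method on a separable dataset.*

*Almost surely, $\|\mathbf w(t)\|\to\infty$, and $\mathbf w(t)/\|\mathbf w(t)\|$ converges if and only if $\mathbf z(B)/B$ converges as $B\to\infty$. The limits are equal.*

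Finally, let $\mathbf U(\mathbf w)$ be the relative margins of a network. Assume that $\mathbf U$ is semialgebraic, locally Lipschitz and positively homogeneous of degree $L\ge1$. Let $\mathcal J$ be a semialgebraic *conservative Jacobian* of $\mathbf U$ (Bolte and Pauwels, 2021). This means that $\mathcal J$ is locally bounded, has closed graph and nonempty values, and that all its elements satisfy the chain rule almost everywhere along absolutely continuous curves. Assume also that $\mathcal J(\lambda\mathbf w)=\lambda^{L-1}\mathcal J(\mathbf w)$ for $\lambda>0$. Backpropagation in a ReLU network without biases meets these conditions. With $F(\mathbf U)=\sum_i\psi(\mathbf u_i)$, gradient descent is
$$\mathbf w(t+1)=\mathbf w(t)-\eta\,\mathbf J_t^\top\nabla F(\mathbf U(\mathbf w(t))),\qquad\mathbf J_t\in\mathcal J(\mathbf w(t)).$$

**Theorem 3.5 (Homogeneous networks).** *Let $\psi$ have type $(M,p)$, where $M$ is continuous and definable in an o-minimal structure containing $\exp$. Write $\Gamma=\Gamma_{M,p}$ and $\gamma(\mathbf w)=\Gamma(\mathbf U(\mathbf w))/\|\mathbf w\|^L$. For all $\eta,\gamma_0>0$ there is $B_0$ with the following property. If one iterate has $\|\mathbf w\|\ge B_0$ and $\gamma(\mathbf w)\ge\gamma_0$, then $\|\mathbf w(t)\|\to\infty$, $\gamma(\mathbf w(t))$ has a positive limit, and every limit point $\boldsymbol\omega$ of $\mathbf w(t)/\|\mathbf w(t)\|$ satisfies*
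$$L\gamma(\boldsymbol\omega)\,\boldsymbol\omega\in\operatorname{conv}\{\mathbf J^\top\mathbf g:\ \mathbf J\in\mathcal J(\boldsymbol\omega),\ \mathbf g\in\partial\Gamma(\mathbf U(\boldsymbol\omega))\}.\tag{4}$$
*Here $\partial\Gamma$ is the superdifferential. Thus a positive multiple of $\boldsymbol\omega$ is a KKT point of (2).*

## 4 Proof Sketch

We reduce the dynamics to the regularization path, and the path to the cluster points of $\psi_s$. We then show that datasets distinguish these cluster points. The two central lemmas are proved here, and all remaining steps are proved in the appendices.

### 4.1 Reducing to the Regularization Path

While gradient descent is inside the ball of radius $B$, its distance to $\mathbf z(B)$ essentially cannot increase. Ji et al. (2020) use this property for one implication. Comparing two nearby radii shows that an approximate version of it gives both.

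**Lemma 4.1.** *Let $\mathbf w(t)$ have bounded increments and $\|\mathbf w(t)\|\to\infty$. Let $\tau(B)$ be the first $t$ with $\|\mathbf w(t)\|\ge B$. Suppose that, as $B\to\infty$ through perfect squares,*
$$\max_{r\le t\le\tau(B)}\big(\|\mathbf w(t)-\mathbf z(B)\|^2-\|\mathbf w(r)-\mathbf z(B)\|^2\big)=o(B^2).\tag{5}$$
*Then $\mathbf w(t)/\|\mathbf w(t)\|\to\boldsymbol\omega$ if and only if $\mathbf z(B)/B\to\boldsymbol\omega$.*

*Proof.* Fix $q\in(0,1)$. For unit vectors $\mathbf a,\mathbf b$,
$$\|q\mathbf a-\mathbf b\|^2=(1-q)^2+q\|\mathbf a-\mathbf b\|^2.\tag{6}$$

Suppose $\mathbf z(B)/B\to\boldsymbol\omega$. Put $B_t=\max_{j\le t}\|\mathbf w(j)\|$ and $\delta_t=\|\mathbf w(t)/B_t-\boldsymbol\omega\|^2\le4$. Given $t$, let $B$ be the least perfect square above $B_t$, and let $r=\tau(qB)$. As $t\to\infty$ we have $B/B_t\to1$, $r\to\infty$, and eventually $r\le t<\tau(B)$. Also $\|\mathbf w(r)\|=B_r=qB+O(1)$. Dividing (5) by $B^2$ and using (6) gives
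$$\delta_t\le(1-q)^2+q\delta_r+o(1).$$
Hence $\limsup\delta_t\le1-q$. Letting $q\uparrow1$ gives $\mathbf w(t)/B_t\to\boldsymbol\omega$, and so $\mathbf w(t)/\|\mathbf w(t)\|\to\boldsymbol\omega$.

Conversely, suppose $\mathbf w(t)/\|\mathbf w(t)\|\to\boldsymbol\omega$. Apply (5) with $r=\tau(qB)$ and $t=\tau(B)$. By (6), $\delta(B)=\|\boldsymbol\omega-\mathbf z(B)/B\|^2$ satisfies $\delta(B)\le(1-q)^2+q\delta(B)+o(1)$. As before, $\delta(B)\to0$ along squares. For $B\le B'$, the point $\mathbf z(B)$ has least norm in the convex set $\{\mathcal R\le\mathcal R(\mathbf z(B))\}$, which contains $\mathbf z(B')$. Therefore $\|\mathbf z(B')-\mathbf z(B)\|^2\le B'^2-B^2$, and the convergence extends to all $B$. ∎

Appendix A checks these hypotheses in both settings of Theorem 3.4.

### 4.2 Rescaling the Path

Let $\mathcal F$ be the set of lsc, convex, symmetric, nonincreasing functions $f:\mathbb R^k\to(-\infty,\infty]$ with
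$$f(\mathbf 1)=0,\qquad f(\mathbf u)\ge1-\operatorname{avg}(\mathbf u).\tag{7}$$
Every $\psi_s$ belongs to $\mathcal F$, because $\psi(s\mathbf u)\ge\ell(s\operatorname{avg}(\mathbf u))$ and $\ell$ is convex.

A sequence $f_n$ *epi-converges* to $f$ if, for every $\mathbf u$, we have $\liminf f_n(\mathbf u_n)\ge f(\mathbf u)$ along all sequences $\mathbf u_n\to\mathbf u$, and $\limsup f_n(\mathbf u_n)\le f(\mathbf u)$ along at least one. Cluster points of functions are meant in this sense. For a separable dataset $X$, define
$$\mathbf w_f(X)=\operatorname*{argmin}_{\mathbf w}\Big\{\tfrac12\|\mathbf w\|^2+\sum_if(\mathbf u_i(\mathbf w))\Big\}.\tag{8}$$

**Lemma 4.2.**

- *(i) $\mathcal F$ is sequentially compact. The tail of $\psi$ is regular if and only if $\psi_s$ has a single cluster point $f$ as $s\to\infty$. In that case $\psi_s$ epi-converges to $f$, and converges pointwise off the boundary of $\operatorname{dom}f$.*
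- *(ii) Let proper, lsc, convex, nonincreasing functions $f_n$ epi-converge to $f\in\mathcal F$, and let $X_n\to X$ with $X$ separable. Then $\mathbf w_{f_n}(X_n)\to\mathbf w_f(X)\ne\mathbf 0$.*

**Lemma 4.3.** *Let $f_s=a_s\psi(s\,\cdot)+b_s$, with $a_s>0$ continuous in $s$. Suppose that $f_s=\psi_s$, or that $f_s$ epi-converges to a member of $\mathcal F$. On every separable dataset, the cluster points of $\mathbf z(B)/B$ are exactly the vectors $\mathbf w_f/\|\mathbf w_f\|$, where $f$ ranges over the cluster points of $f_s$.*

Both lemmas are proved in Appendix B.

### 4.3 Recovering the Tail from the Data

**Lemma 4.4.** *Let $f,\tilde f\in\mathcal F$. If $\mathbf w_f(X)$ and $\mathbf w_{\tilde f}(X)$ have the same direction for every separable $X$ with $d=K$, then $f=\tilde f$.*

The idea is to repeat $k$ anchor points so often that their scores are almost fixed. One more point inherits an arbitrary offset from the anchors, and its response reveals a proximal map of $f$.

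*Proof.* Put $c=\sqrt{k/K}$. Fix $\mathbf b\in\mathbb R^k$ and $n\ge1$. The dataset $X_{\mathbf b,n}$ consists of

- $n$ copies of $c\,\mathbf e_j/\sqrt n$ with label $j$, for each $j\in[k]$;
- the point $c\,\mathbf e_K-\sum_{j\le k}b_j\,c\,\mathbf e_j/\sqrt n$ with label $K$.

Its $K$ distinct points are linearly independent, so it is separable. Use the variables $\mathbf v_j=c\mathbf W^\top\mathbf e_j/\sqrt n$ for $j\le k$, and $\mathbf v=c\mathbf W^\top\mathbf e_K$. The objective in (8) becomes
$$n\sum_{j\le k}\Big[\frac{\|\mathbf v_j\|^2}{2c^2}+f(\mathbf D_j\mathbf v_j)\Big]+\frac{\|\mathbf v\|^2}{2c^2}+f\Big(\mathbf D_K\mathbf v-\sum_{j\le k}b_j\mathbf D_K\mathbf v_j\Big).$$
Let $\mathbf o_j=\mathbf e_j-\mathbf 1/K\in\mathbb R^K$. Then
$$\|\mathbf o_j\|^2=c^2,\qquad\mathbf D_j\mathbf o_j=\mathbf 1,\qquad\mathbf D_K\mathbf o_j=-\mathbf e_j,\qquad\operatorname{avg}(\mathbf D_j\mathbf v_j)=\mathbf o_j^\top\mathbf v_j/c^2.$$
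By (7), the $j$-th bracket is at least $\frac12+\|\mathbf v_j-\mathbf o_j\|^2/(2c^2)$, with equality at $\mathbf v_j=\mathbf o_j$. Define
$$H_f(\mathbf b)=\min_{\mathbf v}\Big\{\frac{\|\mathbf v\|^2}{2c^2}+f(\mathbf b+\mathbf D_K\mathbf v)\Big\},$$
and let $\mathbf v_f(\mathbf b)$ be the unique minimizer. Since $\mathbf D_K$ is onto, $H_f$ is a finite convex function. Comparison with the point $(\mathbf o_1,\dots,\mathbf o_k,\mathbf v_f(\mathbf b))$ shows that the solution of (8) satisfies
$$\frac n{2c^2}\sum_j\|\mathbf v_j-\mathbf o_j\|^2+\frac{\|\mathbf v\|^2}{2c^2}+f\Big(\mathbf b+\mathbf D_K\mathbf v-\sum_jb_j\mathbf D_K(\mathbf v_j-\mathbf o_j)\Big)\le H_f(\mathbf b).$$
By the affine lower bound in (7), both $\mathbf v$ and $n\|\mathbf v_j-\mathbf o_j\|^2$ stay bounded as $n\to\infty$. Thus $\mathbf v_j\to\mathbf o_j$. Lower semicontinuity then forces $\mathbf v\to\mathbf v_f(\mathbf b)$.

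By hypothesis, $\mathbf w_f(X_{\mathbf b,n})=\lambda_n\mathbf w_{\tilde f}(X_{\mathbf b,n})$ for some $\lambda_n>0$. For both functions $\mathbf v_1\to\mathbf o_1\ne\mathbf 0$, so $\lambda_n\to1$. Hence $\mathbf v_f(\mathbf b)=\mathbf v_{\tilde f}(\mathbf b)$ for every $\mathbf b$.

If $\mathbf y\in\partial H_f(\mathbf b)$, then for all $\mathbf h\in\mathbb R^K$,
$$-\mathbf y^\top\mathbf D_K\mathbf h\le H_f(\mathbf b-\mathbf D_K\mathbf h)-H_f(\mathbf b)\le\frac{\|\mathbf v_f(\mathbf b)+\mathbf h\|^2-\|\mathbf v_f(\mathbf b)\|^2}{2c^2}.$$
So $\mathbf D_K^\top\mathbf y=-\mathbf v_f(\mathbf b)/c^2$. Since $\mathbf D_K^\top$ is injective, $H_f$ is differentiable and its gradient is determined by $\mathbf v_f$. Therefore $H_f-H_{\tilde f}$ is constant. The convex conjugate of $H_f$ is $f^*(\mathbf y)+\frac{c^2}2\|\mathbf D_K^\top\mathbf y\|^2$, so $f$ and $\tilde f$ also differ by a constant. Both vanish at $\mathbf 1$, so they are equal. ∎

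### 4.4 Identifying the Possible Limits

A limit of $\psi_s$ is also the limit of $\psi_{\lambda s}$ for each $\lambda>0$. This invariance fixes its form (Appendix C).

**Lemma 4.5.**

- *(i) If $\psi$ has a regular tail, then the epi-limit of $\psi_s$ is $\varphi_p\circ M$ for a margin function $M$ and some $p\in[0,\infty]$. Moreover $\ell'(\lambda s)/\ell'(s)\to\lambda^{-1-p}$ for every $\lambda>1$.*
- *(ii) For every pair $(M,p)$, the function $f=\varphi_p\circ M$ lies in $\mathcal F$ and determines the pair. On every separable dataset, $\mathbf w_f$ is a positive multiple of $\hat{\mathbf w}_{M,p}$.*

### 4.5 Tying It All Together

*Proof of Theorem 3.2.* Suppose the tail is regular. By Lemmas 4.2 and 4.5, $\psi$ has a unique type $(M,p)$. By Lemmas 4.3 and 4.5(ii), $\mathbf z(B)/B$ converges to the direction of $\hat{\mathbf w}_{M,p}$. Theorem 3.4 gives part 1.

Now let $f\ne\tilde f$ be members of $\mathcal F$. By Lemma 4.4, $\mathbf w_f$ and $\mathbf w_{\tilde f}$ have different directions on some separable dataset. Separability is an open condition, and both vectors are continuous in the dataset by Lemma 4.2(ii). So the directions differ on a nonempty open set.

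If the tail is not regular, apply this to two cluster points of $\psi_s$. By Lemma 4.3, $\mathbf z(B)/B$ has no limit on the resulting open set, and Theorem 3.4 gives part 2. Applying it to two functions of the form $\varphi_p\circ M$ gives the second claim of part 3. The first claim is the construction in Appendix D.1. ∎

## 5 Limitations

**Rates.** We identify limit directions. We do not obtain rates, or the bounded residual that Ravi et al. (2024) prove under their hypotheses.

**Other losses.** Convexity and strict monotonicity are used throughout. Nonconvex losses, and losses that attain their minimum, are not classified.

**Non-separable data.** Theorem 3.4(a) reduces this case to the regularization path, but we do not give an explicit list of its limits.

**Networks.** Theorem 3.5 concerns the late phase of training and describes limit points. It does not show that the limit point is unique or globally optimal.

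## 6 Conclusion

For convex, strictly decreasing PERM losses, an implicit bias exists on all separable data exactly when the tail is regular. The bias is then an $(M,p)$-SVM, regardless of initialization, admissible step sizes, momentum and sampling. The hard-margin SVM is one member of this family, and (3) describes all the losses that select it. A natural next question is which pairs $(M,p)$ generalize best on a given distribution.

## A Proof of Theorem 3.4

We verify the hypotheses of Lemma 4.1. Write $\mathbf z=\mathbf z(B)$ and $\tau=\tau(B)$. For $j<\tau$, convexity gives
$$\nabla\mathcal R(\mathbf w(j))^\top(\mathbf z-\mathbf w(j))\le\mathcal R(\mathbf z)-\mathcal R(\mathbf w(j))\le0.\tag{9}$$
Below, $C$ denotes deterministic constants independent of $B$, and $B$ is large.

### A.1 Smooth convex functions

Let $\boldsymbol\Delta_j=\mathbf w(j+1)-\mathbf w(j)$. The map $\mathbf w\mapsto\mathbf w-\eta\nabla\mathcal R(\mathbf w)$ is nonexpansive, so $\|\boldsymbol\Delta_j\|$ is nonincreasing. The descent lemma and convexity give
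$$\sum_{j<t}\|\boldsymbol\Delta_j\|^2\le C\big(\mathcal R(\mathbf w(0))-\mathcal R(\mathbf w(t))\big)\le C\|\mathbf w(t)-\mathbf w(0)\|.$$
If a subsequence of the iterates were bounded, then $\boldsymbol\Delta_j\to\mathbf 0$, and a cluster point would minimize $\mathcal R$. Hence $\|\mathbf w(t)\|\to\infty$. By (9), the left side of (5) is at most $\sum_{j<\tau}\|\boldsymbol\Delta_j\|^2\le CB$.

### A.2 Gradient methods on separable data

Put
$$\boldsymbol\Delta_t=-\frac{\eta_t\mathbf g(t)}{1-m},\qquad\mathbf y(t)=\mathbf w(t)+\frac m{1-m}(\mathbf w(t)-\mathbf w(t-1)).$$
Then $\mathbf y(t+1)=\mathbf y(t)+\boldsymbol\Delta_t$. The vectors $\boldsymbol\Delta_t$, $\mathbf w(t+1)-\mathbf w(t)$ and $\mathbf y(t)-\mathbf w(t)$ all have norm at most $C$.

Let $\mathbf A$ be the matrix of the linear map $\mathbf U$. Since $\nabla\psi\prec\mathbf 0$, we have $\boldsymbol\Delta_t=\mathbf A^\top\boldsymbol\pi$ for some $\boldsymbol\pi\succeq\mathbf 0$. As in the analysis of the perceptron, $\mathbf w_\star^\top\boldsymbol\Delta_t\ge\|\boldsymbol\pi\|_1\ge\|\boldsymbol\Delta_t\|/\|\mathbf A\|_2$. Summing gives
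$$\sum_{j<t}\|\boldsymbol\Delta_j\|\le C(1+\|\mathbf w(t)\|).\tag{10}$$

Consider the event $\sum_j\|\boldsymbol\Delta_j\|<\infty$. On it the iterates are bounded and $\sum_t\eta_t=\infty$. The function $-\mathbf w_\star^\top\nabla\mathcal R$ is positive and continuous. So the conditional means of $\mathbf w_\star^\top\boldsymbol\Delta_t$ have an infinite sum, while these variables themselves have a finite sum. For bounded nonnegative adapted variables this has probability zero, by Lévy's extension of the Borel–Cantelli lemma. By (10), $\|\mathbf w(t)\|\to\infty$ almost surely.

Let $Y_j=\boldsymbol\Delta_j^\top(\mathbf w(j)-\mathbf z)$ for $j<\tau$, and $Y_j=0$ afterwards. By (9), the conditional mean of $Y_j$ is nonpositive. By (10), $\sum_{j<\tau}\|\boldsymbol\Delta_j\|\le CB$, and hence $\sum_jY_j^2\le CB^3$. Let $S_t$ be the martingale obtained by summing the conditionally centered $Y_j$. Doob's inequality gives
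$$\mathbb P\big(\sup_t|S_t|>B^{15/8}\big)\le CB^{-3/4}.$$
This is summable over perfect squares. So almost surely $\sup_t|S_t|\le B^{15/8}$ for all large squares $B$. For $j<\tau$,
$$\|\mathbf y(j+1)-\mathbf z\|^2-\|\mathbf y(j)-\mathbf z\|^2\le2Y_j+C\|\boldsymbol\Delta_j\|.$$
Sum over $r\le j<t$, and replace $\mathbf y$ by $\mathbf w$ at a cost of $CB$. The left side of (5) is then at most $4B^{15/8}+CB$. ∎

## B Proofs of Lemmas 4.2 and 4.3

We use two results of Rockafellar and Wets (1998, Theorems 7.6 and 7.17).

- **(E1)** Every sequence of extended-real functions on $\mathbb R^k$ has an epi-convergent subsequence. The limit is lsc, and it is convex if the functions are.
- **(E2)** Let $f_n$ be convex, and let $f$ be lsc and convex with $\operatorname{int}\operatorname{dom}f\ne\emptyset$. Then epi-convergence to $f$ is equivalent to pointwise convergence on a dense set. It implies pointwise convergence off the boundary of $\operatorname{dom}f$.

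An lsc nonincreasing function is determined by its values on any dense set $Q$, because
$$f(\mathbf u)=\sup\{f(\mathbf u'):\mathbf u'\in Q,\ \mathbf u'\succ\mathbf u\}.\tag{11}$$

*Proof of Lemma 4.2(i).* Symmetry, monotonicity, the lower bound in (7) and the inequality $f(\mathbf 1)\le0$ all pass to epi-limits. So (E1) gives compactness. The domain of any $f\in\mathcal F$ is convex and contains $\{\mathbf u\succeq\mathbf 1\}$. It therefore has nonempty interior and a boundary of measure zero.

If the tail is regular, all cluster points agree almost everywhere by (E2), and everywhere by (11). Conversely, suppose $f$ is the only cluster point. Every sequence $s_n\to\infty$ then has a subsequence along which $\psi_{s_n}$ epi-converges to $f$. By (E2), $\psi_s\to f$ off the boundary of $\operatorname{dom}f$. So the tail is regular, and (E2) gives epi-convergence. ∎

*Proof of Lemma 4.2(ii).* Let $E_n$ and $E$ be the objectives in (8). Since $E(\mathbf w_\star)<\infty$, the minimizer $\mathbf w=\mathbf w_f(X)$ exists and is unique. Fix $\delta>0$. Choose $\varepsilon>0$ so small that $\mathbf w'=\mathbf w+\varepsilon\mathbf w_\star$ satisfies $\|\mathbf w'-\mathbf w\|<\delta$ and $\|\mathbf w'\|^2<\|\mathbf w\|^2+\delta^2$. The margins of $\mathbf w'$ on $X_n$ converge to vectors strictly above the margins of $\mathbf w$ on $X$. Monotonicity and epi-convergence give
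$$\limsup_nE_n(\mathbf w')<E(\mathbf w)+\delta^2/2.$$
In particular, $E_n$ has a unique minimizer for large $n$.

Suppose this minimizer is farther than $\delta$ from $\mathbf w$ infinitely often. The segment joining it to $\mathbf w'$ contains a point $\mathbf w_n''$ with $\|\mathbf w_n''-\mathbf w\|=\delta$ and $E_n(\mathbf w_n'')\le E_n(\mathbf w')$. A cluster point $\mathbf w''$ satisfies $E(\mathbf w'')<E(\mathbf w)+\delta^2/2$. This contradicts the $1$-strong convexity of $E$.

It remains to show $\mathbf w\ne\mathbf 0$. This is clear if $f(\mathbf 0)=\infty$. Otherwise $f(\mathbf 0)\ge1$, and for small $\varepsilon>0$,
$$f(\mathbf u_i(\varepsilon\mathbf w_\star))\le f(\varepsilon\mathbf 1)\le(1-\varepsilon)f(\mathbf 0)\le f(\mathbf 0)-\varepsilon.$$
So $E(\varepsilon\mathbf w_\star)<E(\mathbf 0)$ for small $\varepsilon$. ∎

*Proof of Lemma 4.3.* Let $\mathbf z_\mu$ minimize $\frac12\|\mathbf z\|^2+\mu\mathcal R(\mathbf z)$. Then $\mathbf z_\mu=\mathbf z(\|\mathbf z_\mu\|)$, and strong convexity gives $\|\mathbf z_\mu-\mathbf z_{\mu'}\|\le|\mu-\mu'|\,\|\nabla\mathcal R(\mathbf z_\mu)\|$. A change of variables shows that $s\,\mathbf w_{f_s}=\mathbf z_\mu$ for $\mu=a_ss^2$. Thus
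$$s\,\mathbf w_{f_s}=\mathbf z(B(s)),\qquad B(s)=s\|\mathbf w_{f_s}\|,$$
and $B(s)$ is continuous. By Lemma 4.2, every sequence $s_n\to\infty$ has a subsequence along which $f_{s_n}$ epi-converges to some $f\in\mathcal F$ and $\mathbf w_{f_{s_n}}\to\mathbf w_f\ne\mathbf 0$. Hence $B(s)\to\infty$, and $B(s)$ takes all large values. So $\mathbf z(B)/B$ and $\mathbf w_{f_s}/\|\mathbf w_{f_s}\|$ have the same cluster points, which are the stated ones. ∎

## C Proof of Lemma 4.5

### C.1 The exponent

Let $f$ be the epi-limit of $\psi_s$, and put $\rho_s(\lambda)=\ell'(\lambda s)/\ell'(s)$. From the definitions, for $\lambda>0$,
$$\psi_s(\lambda\mathbf u)=\psi_s(\lambda\mathbf 1)+\lambda\rho_s(\lambda)\,\psi_{\lambda s}(\mathbf u),\qquad\psi_s(\lambda\mathbf 1)=-\int_1^\lambda\rho_s(x)\,dx.\tag{12}$$

For $\lambda>1$ the point $\lambda\mathbf 1$ is interior to $\operatorname{dom}f$. So the convex functions $\lambda\mapsto\psi_s(\lambda\mathbf 1)$ have a finite limit on $(1,\infty)$. Their derivatives $-\rho_s$ converge wherever that limit is differentiable, which is outside a countable set. Every $\lambda>1$ is a product of two such points, and $\rho_s(\lambda\lambda')=\rho_s(\lambda)\rho_{\lambda s}(\lambda')$. Hence $\rho_s$ converges on all of $(1,\infty)$ to a multiplicative, nonincreasing function with values in $[0,1]$. Such a function is $\lambda^{-1-p}$ for some $p\in[-1,\infty]$, where $p=\infty$ gives the zero function.

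If $p<0$, then $2^n|\ell'(2^n)|$ is eventually increasing, so $\int_1^\infty|\ell'|=\infty$. This is impossible because $\ell\ge0$. Thus $p\in[0,\infty]$. For $\lambda<1$ we have $\rho_s(\lambda)=1/\rho_{\lambda s}(1/\lambda)$. Bounded convergence, or Fatou's lemma when $p=\infty$ and $\lambda<1$, now gives $\psi_s(\lambda\mathbf 1)\to\varphi_p(\lambda)$ for all $\lambda>0$.

### C.2 The margin function

The set $\mathcal C=\{f\le0\}$ is closed, convex, symmetric and upward closed. It contains $\mathbf 1$ and lies in $\{\operatorname{avg}\ge1\}$. Define
$$M(\mathbf u)=\sup\big(\{0\}\cup\{\lambda>0:\mathbf u\in\lambda\mathcal C\}\big).$$
Then $M$ is finite, symmetric, nondecreasing and homogeneous, and $M(\mathbf 1)=1$. A positive supremum is attained. It suffices to show $f=\varphi_p\circ M$, since this also gives $\{M\ge1\}=\mathcal C$.

Let $p<\infty$, and fix $\lambda>0$. Passing to the limit in (12) gives $f(\lambda\mathbf u)=\varphi_p(\lambda)+\lambda^{-p}f(\mathbf u)$ almost everywhere, and everywhere by (11). Therefore
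$$\mathbf u\in\lambda\mathcal C\iff f(\mathbf u)\le\varphi_p(\lambda).$$
The left side fails for large $\lambda$, so $f(\mathbf u)>\inf\varphi_p$. Since $\varphi_p$ is a decreasing bijection from $[0,\infty)$ onto $(\inf\varphi_p,\infty]$, we get $f(\mathbf u)=\varphi_p(M(\mathbf u))$.

Let $p=\infty$. For $\lambda>\max\{1,\operatorname{avg}(\mathbf u)\}$ we have $\psi_s(\mathbf u)\ge\psi_s(\lambda\mathbf 1)\to0$. So $f\ge0$, by (11). For $\mathbf u\in\operatorname{int}\operatorname{dom}f$ and $\lambda>1$, (12) gives $\psi_s(\lambda\mathbf u)\to0$, and so $\lambda\mathbf u\in\mathcal C$. Since $\mathcal C$ is closed, the same holds for all $\mathbf u\in\operatorname{dom}f$ and $\lambda\ge1$. Thus $f$ is $0$ on $\mathcal C$ and $\infty$ elsewhere, and $\lambda\mathcal C\subseteq\mathcal C$ for $\lambda\ge1$. It follows that $\mathcal C=\{M\ge1\}$ and $f=\varphi_\infty\circ M$. This proves (i).

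### C.3 The associated SVM

Let $M$ be a margin function. Its superlevel sets are closed, so it is upper semicontinuous. If $M(\mathbf u),M(\mathbf u')>0$, then $(\mathbf u+\mathbf u')/(M(\mathbf u)+M(\mathbf u'))$ is a convex combination of points of $\{M\ge1\}$. Hence $M$ is concave on the convex cone $\{M>0\}$. Averaging over permutations gives $M\le\operatorname{avg}$ on this cone.

Each $\varphi_p$ is lsc, convex and nonincreasing, with $\varphi_p(1)=0$ and $\varphi_p(x)\ge1-x$. So $f=\varphi_p\circ M$ lies in $\mathcal F$. The value $f(2\cdot\mathbf 1)=\varphi_p(2)$ determines $p$, and the set $\{f\le0\}=\{M\ge1\}$ determines $M$.

By (1), the feasible set of (2) is $\{\sum_if(\mathbf u_i(\mathbf w))\le0\}$. It is closed and convex, and contains $\mathbf w_\star$ but not $\mathbf 0$. Also by (1), $\mathbf w_f$ minimizes $\frac12\|\mathbf w\|^2+N\varphi_p(\Gamma_{M,p}(\mathbf U(\mathbf w)))$. So $\kappa=\Gamma_{M,p}(\mathbf U(\mathbf w_f))$ is positive, and $\mathbf w_f$ has least norm subject to $\Gamma_{M,p}\circ\mathbf U\ge\kappa$. By homogeneity, $\mathbf w_f=\kappa\hat{\mathbf w}_{M,p}$. ∎

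## D Losses of a Given Type

The normalization in Definition 2.2 can be replaced by any convenient one.

**Lemma D.1.** *If $a_s\psi(s\,\cdot)+b_s\to\varphi_p\circ M$ almost everywhere, with $a_s>0$ continuous in $s$, then $\psi$ has type $(M,p)$.*

*Proof.* Put $f=\varphi_p\circ M$. By (E2) and Lemma 4.3, $\mathbf z(B)/B$ converges to the direction of $\mathbf w_f$ on every separable dataset. By Lemma 4.3 again, every cluster point of $\psi_s$ gives the same directions. By Lemma 4.4, each of them equals $f$. ∎

### D.1 Every type occurs

Fix $(M,p)$ and put $f=\varphi_p\circ M$. On $[0,\infty)$ let $\ell_0(x)$ be $1/\log(e+x)$ if $p=0$, $(1+x)^{-p}$ if $0<p<\infty$, and $e^{-x}$ if $p=\infty$. It is convex and decreases from $1$ to $0$. With $a_s=1/(s|\ell_0'(s)|)$ and $b_s=-a_s\ell_0(s)$, direct calculation gives
$$a_s\ell_0(sx)+b_s\to\varphi_p(x)\qquad(x\ge0).\tag{13}$$
For a standard Gaussian vector $\mathbf Z\in\mathbb R^k$, define
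$$h(\mathbf u)=\inf\{\ell_0(\lambda)+r:\ \lambda>0,\ r\ge0,\ M(\mathbf u+r\mathbf 1)\ge\lambda\},\qquad\psi(\mathbf u)=\mathbb E\,h(\mathbf u+\mathbf Z).$$
The constraints are jointly convex in $(\mathbf u,\lambda,r)$. So $h$ is finite, nonnegative, convex, symmetric and nonincreasing. Also $h(\mathbf u-r\mathbf 1)\le h(\mathbf u)+r$ for $r\ge0$, so $h$ is $1$-Lipschitz for $\|\cdot\|_\infty$. The function $\psi$ inherits these properties. Its gradient is Lipschitz, because it is the Gaussian smoothing of a Lipschitz function.

For $\varepsilon>0$ and $s\ge1/\varepsilon$, we claim that
$$\ell_0(sM(\mathbf u+\varepsilon\mathbf 1))\le\psi(s\mathbf u)\le\ell_0(sM(\mathbf u-\varepsilon\mathbf 1))+\mathbb E(\|\mathbf Z\|_\infty-\varepsilon s)_+,\tag{14}$$
where the upper bound requires $M(\mathbf u-\varepsilon\mathbf 1)>0$. For the lower bound, $\psi\ge h$ by Jensen's inequality, and a feasible pair for $h(s\mathbf u)$ has either $r\ge\varepsilon s\ge1$ or $\lambda\le sM(\mathbf u+\varepsilon\mathbf 1)$. For the upper bound, use $h(s\mathbf u+\mathbf Z)\le h(s(\mathbf u-\varepsilon\mathbf 1))+(\|\mathbf Z\|_\infty-\varepsilon s)_+$ and take $r=0$.

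The last term of (14) has Gaussian decay in $s$, while $a_s$ grows at most exponentially. By (13), all cluster values of $a_s\psi(s\mathbf u)+b_s$ lie between $f(\mathbf u+\varepsilon\mathbf 1)$ and $f(\mathbf u-\varepsilon\mathbf 1)$. Off the boundary of $\operatorname{dom}f$, both tend to $f(\mathbf u)$ as $\varepsilon\to0$.

Taking $\mathbf u=\mathbf 1$ in (14) shows that $\psi(s\mathbf 1)$ is positive for large $s$ and tends to $0$. So $h$ is not constant. By symmetry, each $\partial_jh\le0$ is negative on a set of positive measure, and hence $\nabla\psi\prec\mathbf 0$. Thus Assumption 2.1 holds, and Lemma D.1 shows that $\psi$ has type $(M,p)$. ∎

### D.2 Proof of Corollary 3.3

By Theorem 3.2, we must show that (3) is equivalent to having type $((\min)_+,\infty)$.

Assume (3). If $\min_ju_j>1$, then $\psi(s\mathbf u)/\ell(s)\le\ell(s\min_ju_j)/\ell(s)\to0$, by (3) with $\Lambda=1$. If $\min_ju_j<1$, choose $x\in((\min_ju_j)_+,1)$ and $\Lambda\ge1$ with $\Lambda x\ge\max_ju_j$. By symmetry, monotonicity and (3) with $\lambda=1/x$,
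$$\frac{\psi(s\mathbf u)}{\ell(s)}\ge\frac{\psi(xs,\Lambda xs,\dots,\Lambda xs)}{\ell(s)}\to\infty.$$
Lemma D.1 with $a_s=1/\ell(s)$ and $b_s=0$ gives the required type.

Conversely, assume this type, and let $\kappa=\sqrt\lambda$. The point $(1,\Lambda,\dots,\Lambda)/\kappa$ lies outside the closed set $\{\mathbf u\succeq\mathbf 1\}$, so $\psi_{\kappa s}$ tends to $\infty$ there. Hence $\psi(s,\Lambda s,\dots,\Lambda s)\ge\ell(\kappa s)$ for large $s$. The ratio in (3) is then at most $\ell(\kappa^2s)/\ell(\kappa s)$. This tends to $0$ by Lemma 4.5(i) and l'Hôpital's rule. ∎

### D.3 Examples

The exponential tail property of Ravi et al. (2024) states that, for some $c>0$ and whenever $\min_ju_j$ is large,
$$c\Big(1-\sum_je^{-u_j}\Big)e^{-u_i}\le-\partial_i\psi(\mathbf u)\le ce^{-u_i}.$$
Integrating along the diagonal gives $\ell(\lambda s)\le cke^{-\lambda s}$ for large $s$. Integrating the first coordinate over $[s,s+1]$ gives $\psi(s,\Lambda s,\dots,\Lambda s)\ge\frac c2e^{-s-1}$. So (3) holds.

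For the second row of the table, apply Lemma D.1 with $a_s=s^q/(qk)$ and $b_s=-1/q$. The last two rows follow by computing $\psi_s$ directly.

For the SAMME loss with $K=3$, take $\mathbf b=(3,-1)$ in the proof of Lemma 4.4. Here $f\ge0$ and $f(\mathbf b)=0$, so $\mathbf v_f(\mathbf b)=\mathbf 0$. Under $\mathbf w_f(X_{\mathbf b,n})$, the relative margins of the last point tend to $(3,-1)$. For large $n$, the limit direction therefore misclassifies that point.

## E Proof of Theorem 3.5

The function $\Gamma$ is continuous and homogeneous, and $\{\Gamma\ge1\}$ is convex. As in Appendix C.3, it is concave on the open cone $\{\Gamma>0\}$. Put $f=\varphi_p\circ M$.

### E.1 The loss gradient at infinity

Let $\mathbf U_n\to\mathbf U$ with $\Gamma(\mathbf U)>0$, and let $s_n\to\infty$. We claim that
$$\Gamma(\mathbf U')>\Gamma(\mathbf U)\ \Longrightarrow\ F(s_n\mathbf U')<F(s_n\mathbf U_n)\text{ for large }n.\tag{15}$$
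After rescaling, we may assume $\Gamma(\mathbf U)<1<\Gamma(\mathbf U')$. Epi-convergence and (1) give $\liminf\sum_i\psi_{s_n}(\mathbf u_{n,i})\ge N\varphi_p(\Gamma(\mathbf U))>0$. Since $M$ is continuous, each $\mathbf u_i'$ is interior to $\operatorname{dom}f$. So $\sum_i\psi_{s_n}(\mathbf u_i')\to N\varphi_p(\Gamma(\mathbf U'))\le0$, which proves (15).

Comparison with a small multiple of $\mathbf 1$ shows that $F(s\mathbf U')\to0$ whenever $\Gamma(\mathbf U')>0$. Choose $\varepsilon>0$ with $\Gamma(\mathbf U-2\varepsilon\mathbf 1)>0$. For large $n$, convexity and monotonicity give
$$\varepsilon s_n\|\nabla F(s_n\mathbf U_n)\|_1\le F(s_n(\mathbf U_n-\varepsilon\mathbf 1))\le F(s_n(\mathbf U-2\varepsilon\mathbf 1))\to0.\tag{16}$$

Let $\boldsymbol\nu$ be a cluster point of $-\nabla F/\|\nabla F\|$ evaluated at $s_n\mathbf U_n$. By (15) and convexity, $\boldsymbol\nu^\top\mathbf U'\ge\boldsymbol\nu^\top\mathbf U$ whenever $\Gamma(\mathbf U')>\Gamma(\mathbf U)$. Taking $\mathbf U'=2\mathbf U-\delta\boldsymbol\nu$ with small $\delta>0$ gives $\boldsymbol\nu^\top\mathbf U>0$. Rescaling $\mathbf U'$ gives $\boldsymbol\nu^\top\mathbf U'\ge\Gamma(\mathbf U')\,\boldsymbol\nu^\top\mathbf U/\Gamma(\mathbf U)$ throughout $\{\Gamma>0\}$. Therefore
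$$\frac{\Gamma(\mathbf U)}{\boldsymbol\nu^\top\mathbf U}\,\boldsymbol\nu\in\partial\Gamma(\mathbf U).\tag{17}$$

### E.2 The normalized dynamics

Let $\mathcal S$ be the compact set of unit vectors with $\gamma\ge\gamma_0/2$. For large $\mathbf w$ with $\boldsymbol\omega=\mathbf w/\|\mathbf w\|\in\mathcal S$, define $\alpha$ and $\mathbf g$ by
$$-\eta\nabla F(\mathbf U(\mathbf w))=\alpha\|\mathbf w\|^{2-L}\mathbf g,\qquad\mathbf g^\top\mathbf U(\boldsymbol\omega)=\gamma(\boldsymbol\omega).$$
Apply Appendix E.1 with $s=\|\mathbf w\|^L$, and use the compactness of $\mathcal S$. For large $\|\mathbf w\|$, $\alpha$ is positive and continuous in $\mathbf w$. Uniformly as $\|\mathbf w\|\to\infty$, we have $\alpha\to0$ by (16). By (17), the distance from $(\boldsymbol\omega,\mathbf g)$ to the graph of $\partial\Gamma\circ\mathbf U$ over $\mathcal S$ also tends to $0$ uniformly.

The next step is $\alpha\|\mathbf w\|\mathbf J^\top\mathbf g$ for some $\mathbf J\in\mathcal J(\boldsymbol\omega)$. The chain rule along a ray and the homogeneity of $\mathcal J$ give $\mathbf J\boldsymbol\omega=L\mathbf U(\boldsymbol\omega)$. Writing $+$ for the next iterate, we get
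$$1+\alpha L\gamma(\boldsymbol\omega)\le\frac{\|\mathbf w^+\|}{\|\mathbf w\|}\le1+O(\alpha),\qquad\boldsymbol\omega^+=\boldsymbol\omega+\alpha\big(\mathbf J^\top\mathbf g-L\gamma(\boldsymbol\omega)\boldsymbol\omega\big)+O(\alpha^2).\tag{18}$$

Let $V(\boldsymbol\omega)$ be the right side of (4) minus $L\gamma(\boldsymbol\omega)\boldsymbol\omega$. We use two results of Bolte and Pauwels (2021, Sections 3.3 and 4.4). Conservative maps are closed under composition, and a definable function takes finitely many values on the zeros of a definable conservative field for it. By the first, $V$ is the restriction to $\mathcal S$ of a definable, convex-valued conservative field for $\gamma$ near $\mathcal S$. A definable $C^1$ cutoff equal to $1$ near $\mathcal S$ extends both to the whole space. By the second, $\gamma$ takes finitely many values on $\{\boldsymbol\omega\in\mathcal S:\mathbf 0\in V(\boldsymbol\omega)\}$. Call these values *critical*.

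Now take any sequence of trajectory segments with directions in $\mathcal S$, initial norms tending to infinity, and $\sum\alpha\ge T>0$. Interpolate the directions linearly, using $\alpha$ as the time step. These curves are uniformly Lipschitz. By (18), their position–velocity pairs approach the graph of $V$ uniformly. This graph is compact and $V$ is convex-valued. By the Arzelà–Ascoli theorem and the convergence theorem for differential inclusions (Aubin and Cellina, 1984, Section 1.4), a subsequence converges uniformly on $[0,T]$ to a solution of $\dot{\boldsymbol\omega}\in V(\boldsymbol\omega)$. Along it, $\gamma$ has derivative $\|\dot{\boldsymbol\omega}\|^2$ almost everywhere. Therefore
$$\gamma(\boldsymbol\omega(T))\le\gamma(\boldsymbol\omega(0))\ \Longrightarrow\ \mathbf 0\in V(\boldsymbol\omega(0)).\tag{19}$$

### E.3 Convergence of the margin

**Claim.** *Let $\gamma_0/2<c'<c$, with $c$ not critical. There is $B$ such that, after any iterate with $\|\mathbf w\|\ge B$ and $\gamma\ge c$, all iterates have $\gamma\ge c'$.*

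Suppose not, and take counterexamples with $B\to\infty$. In each, let $t_2$ be the first later time with $\gamma<c'$, and let $t_1$ be the last time before $t_2$ with $\gamma\ge c$. By (18), the norm increases up to $t_2$, and the steps of $\boldsymbol\omega$ tend to zero uniformly as $B\to\infty$. So $\gamma(\mathbf w(t_1))\to c$, and the directions on $[t_1,t_2]$ lie in $\mathcal S$. Since $\gamma$ is uniformly continuous on $\mathcal S$ and drops by at least $c-c'$, these segments have $\sum\alpha\ge T$ for some fixed $T>0$. A limit curve starts at level $c$ and never exceeds it. By (19), $c$ is critical, which is a contradiction.

Apply the claim with $\gamma_0/2<c'<c<\gamma_0$, and let $B_0$ be the resulting radius, enlarged so that Appendix E.2 applies. The directions then stay in $\mathcal S$, and the norm increases. If the norm were bounded, $\alpha$ would be bounded below by compactness, contradicting (18). So $\|\mathbf w(t)\|\to\infty$, and (18) gives $\sum_t\alpha_t=\infty$.

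If $\liminf\gamma(\mathbf w(t))<\limsup\gamma(\mathbf w(t))$, choose $c'<c$ strictly between them with $c$ not critical. This contradicts the claim. So $\gamma(\mathbf w(t))$ converges, and its limit is at least $\gamma_0/2$.

Finally, let $\boldsymbol\omega$ be a limit point of the directions. Start segments at times along which the directions tend to $\boldsymbol\omega$. Their limit curve starts at $\boldsymbol\omega$, and $\gamma$ is constant along it. By (19), $\mathbf 0\in V(\boldsymbol\omega)$, which is (4). ∎
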